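# A Short Convergence Proof for a Continuous-Time Algorithm in Nonsmooth Convex Resource Allocation

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short proof of the theorem of Fu, Xue, Jia and Qin on Laplacian subgradient dynamics with a growing penalty. The objective and constraint functions are finite and convex, the network is connected and undirected, Slater's condition holds, and an optimal solution exists. From every initial point that satisfies the resource equality, the state solution is shown to be global, unique and bounded, to be feasible after a finite time, and to converge to an optimal solution. The argument combines the subgradient inequality with one convex combination of the state and a Slater point. It uses no multipliers, no normal cones, and no derivative of the objective or the penalty along the solution. The original boundedness assumption on the local constraint sets is not needed, and the penalty gain may be any continuous nonnegative function that tends to infinity.**

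***Index Terms*—Resource allocation, multi-agent network, differential inclusion, exact penalty, finite-time feasibility.**

## I. INTRODUCTION

In distributed resource allocation, the agents of a network divide a fixed resource so as to minimize their total cost under local constraints. Subgradient dynamics driven by the graph Laplacian suit this problem because they conserve the total resource, and the local constraints can be handled by a penalty. For instance, a fixed exact penalty was used for economic dispatch in [2], and an adaptive one in [3]. Fu, Xue, Jia and Qin [1] chose the gain $(t+1)^2$. Their main result [1, Theorem 4.2] is convergence to an optimal solution, without smoothness or strict convexity.

The proof in [1] has three stages. Boundedness is derived from normal-cone calculus and an estimate of the Lagrange multipliers. Finite-time feasibility is then obtained, in the manner of [4], [5], by differentiating the penalty along the solution and bounding its subgradients from below. Finally, a time-dependent energy is differentiated, and a limit is taken along a sequence of states and subgradients.

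The closest general results concern subgradient flows with a growing penalty in Hilbert space. Attouch and Czarnecki [6, Theorem 3.1] proved convergence by means of a normal-cone optimality condition, Fenchel conjugates, a nonsmooth chain rule and two energy functions. Attouch, Cabot and Czarnecki [7] replaced the energy arguments by a study of the distance to the optimal set, under a summability condition on the penalized optimal values. These theorems cover penalties that are not exact, so they must control a penalized cost that can fall below the optimal value. They take the existence of solutions for granted and give feasibility in the limit. To apply them here, one must also change the metric and verify their summability conditions.

This paper gives a direct proof that needs none of this machinery. Its main features are as follows.

- Under Slater's condition, the dissipation of the squared distance to an optimal solution is eventually bounded below by one time-independent function. This function is nonnegative on the resource hyperplane and vanishes there only at optimal solutions. Boundedness and convergence follow in a few lines, without first proving feasibility.
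- Finite-time feasibility follows from the same basic inequality, tested at the nearest feasible point. Only distances are ever differentiated.
- All four theorems of [1] are proved, with the same numbering, including the existence and uniqueness theorem stated there without proof. Bounded local constraint sets are not required, provided that an optimal solution exists.

The individual ideas are classical, and the contribution is their combination into a short, complete proof. Moving toward a Slater point gives Zangwill's exact penalty bound [8] and Robinson's error bound [9]. The inverse-Laplacian quadratic form is used in [1], following [10]. Passing from one optimal cluster point to convergence is the standard argument associated with Opial [11] and Bruck [12], and it also ends the proof in [1]. The distance to a convex set is used to prove finite-time entry in sliding mode control, for example in [13]. Only the textbook facts in Section II-A are quoted without proof.

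*Notation:* The transpose is $(\cdot)^{\mathrm T}$, the Kronecker product is $\otimes$, the $d\times d$ identity matrix is $I_d$, and $\mathbf 1_n=(1,\dots,1)^{\mathrm T}$. A vector $x\in\mathbb R^{nd}$ has blocks $x_1,\dots,x_n\in\mathbb R^d$. "Almost every" is abbreviated to a.e.

## II. PRELIMINARIES AND PROBLEM FORMULATION

### A. Nonsmooth Analysis

The subdifferential of a convex function $h:\mathbb R^N\to\mathbb R$ is
$$\partial h(x)=\{\xi:\ \xi^{\mathrm T}(y-x)\le h(y)-h(x)\ \text{ for all } y\in\mathbb R^N\}.$$
A solution of a differential inclusion is a locally absolutely continuous function that satisfies it for a.e. $t$.

*Lemma 2.1:* ([14, Sections 10, 23, 24]) A convex function $h:\mathbb R^N\to\mathbb R$ is Lipschitz on bounded sets. The map $\partial h$ is monotone and upper semicontinuous, with nonempty compact convex values.

*Lemma 2.2:* ([15, Section 7]) Let $F$ be an upper semicontinuous map from $[0,\infty)\times\mathbb R^N$ to the nonempty compact convex subsets of $\mathbb R^N$. For every $x_0$, the problem $\dot x\in F(t,x)$, $x(0)=x_0$, has a solution on an interval $[0,\tau)$ such that either $\tau=\infty$ or the solution is unbounded.

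### B. Graph Theory

Let $\mathcal G$ be a connected undirected graph on $n$ vertices, with weights $a_{ij}=a_{ji}\ge0$ and Laplacian $L$. Put
$$\mathbf L=L\otimes I_d,\qquad H=\Big\{u\in\mathbb R^{nd}:\ \sum_{i=1}^n u_i=0\Big\}.$$
The matrix $\mathbf L$ is symmetric and positive semidefinite. By connectedness its kernel is $\{\mathbf 1_n\otimes c: c\in\mathbb R^d\}=H^\perp$. Hence its range is $H$, and its restriction to $H$ has a symmetric positive definite inverse $P$.

Equip $H$ with the inner product $\langle u,w\rangle_*=(Pu)^{\mathrm T}w$ and the associated norm $\|\cdot\|_*$. Since $\mathbf LPu=u$,
$$\langle u,\mathbf L\xi\rangle_*=u^{\mathrm T}\xi\qquad\text{for all } u\in H,\ \xi\in\mathbb R^{nd}.\tag{1}$$

### C. Problem Formulation

Given $b\in\mathbb R^d$ and functions $f^i,g_{ik}:\mathbb R^d\to\mathbb R$, with $1\le i\le n$ and $1\le k\le m$, the resource allocation problem is
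$$\begin{aligned}\text{minimize}\quad&f(x)=\sum_{i=1}^n f^i(x_i)\\ \text{subject to}\quad&\sum_{i=1}^n x_i=b,\qquad g_{ik}(x_i)\le0\ \text{ for all } i,k.\end{aligned}\tag{2}$$
Let $S_1$ be the set defined by the equality and $S_2$ the set defined by the inequalities. The feasible region is $\Omega=S_1\cap S_2$, and $f^*$ is the optimal value. The difference of two points of $S_1$ lies in $H$, so $\|\cdot\|_*$ defines a distance on $S_1$, equivalent to the Euclidean one. The corresponding distance to $\Omega$ is written $\operatorname{dist}_*(\cdot,\Omega)$.

*Assumption 2.1:*

(i) The graph $\mathcal G$ is connected and undirected.

(ii) All $f^i$ and $g_{ik}$ are convex.

(iii) (Slater's condition) Some $\hat x\in S_1$ satisfies $g_{ik}(\hat x_i)<0$ for all $i,k$.

(iv) Problem (2) has an optimal solution.

All four conditions are assumed in [1], together with boundedness of the local constraint sets.

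## III. THE CONTINUOUS-TIME ALGORITHM

This section recalls the algorithm, proves the two lemmas on which the analysis rests, and establishes existence and boundedness of the solution.

Define the convex penalty
$$J(x)=\sum_{i=1}^nJ_i(x_i),\qquad J_i(x_i)=\sum_{k=1}^m\max\{0,g_{ik}(x_i)\}.$$
It is nonnegative and vanishes exactly on $S_2$. Throughout, $p:[0,\infty)\to[0,\infty)$ is a continuous gain with $p(t)\to\infty$ as $t\to\infty$. Agent $i$ follows
$$\dot x_i=-\sum_{j=1}^na_{ij}(\xi_i-\xi_j),\qquad \xi_i\in\partial f^i(x_i)+p(t)\,\partial J_i(x_i).\tag{3}$$
In compact form,
$$\dot x(t)\in-\mathbf L\big(\partial f(x(t))+p(t)\,\partial J(x(t))\big),\qquad x(0)=x_0\in S_1.\tag{4}$$
The algorithm of [1] is the case $p(t)=(t+1)^2$.

*Lemma 3.1:* Under Assumption 2.1, every solution of (4) stays in $S_1$. For a.e. $t$, it satisfies
$$\langle x(t)-y,\dot x(t)\rangle_*\le f(y)-f(x(t))-p(t)J(x(t))\qquad\text{for all } y\in\Omega.\tag{5}$$

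*Proof:* Since $\dot x(t)\in H$ for a.e. $t$, the solution stays in $S_1$. At any time when (4) holds, $\dot x=-\mathbf L(v+p\eta)$ with $v\in\partial f(x)$ and $\eta\in\partial J(x)$. By (1), the left side of (5) equals $(v+p\eta)^{\mathrm T}(y-x)$. Now apply the subgradient inequalities for $f$ and $J$, and use $J(y)=0$. ∎

Set
$$\delta=-\max_{i,k}g_{ik}(\hat x_i)>0,\qquad K=\frac{f(\hat x)-f^*}{\delta}\ge0.$$

*Lemma 3.2:* Under Assumption 2.1, every $x\in S_1$ satisfies
$$f(x)-f^*+KJ(x)\ge0,\tag{6}$$
$$\delta\operatorname{dist}_*(x,\Omega)\le J(x)\,\|x-\hat x\|_*.\tag{7}$$

*Proof:* Let $\theta=J(x)/(\delta+J(x))$ and $z=(1-\theta)x+\theta\hat x\in S_1$. By convexity,
$$g_{ik}(z_i)\le(1-\theta)J(x)-\theta\delta=0\qquad\text{for all } i,k,$$
so $z\in\Omega$. Hence
$$0\le f(z)-f^*\le(1-\theta)(f(x)-f^*)+\theta\delta K.$$
Since $\theta\delta=(1-\theta)J(x)$, division by $1-\theta$ gives (6). Inequality (7) follows from $\|x-z\|_*=\theta\|x-\hat x\|_*$ and $\theta\le J(x)/\delta$. ∎

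*Theorem 3.1:* Under Assumption 2.1, for every $x_0\in S_1$, algorithm (4) has a unique solution on $[0,\infty)$, and this solution stays in $S_1$.

*Proof:* By Lemma 2.1 and the continuity of $p$, Lemma 2.2 applies to (4) and gives a solution on some $[0,\tau)$. It stays in $S_1$ by Lemma 3.1. Fix an optimal solution $x^*$ and $v^*\in\partial f(x^*)$. By (5), for some constant $C$ and a.e. $t$,
$$\frac12\frac{\mathrm d}{\mathrm dt}\|x-x^*\|_*^2\le f^*-f(x)\le(v^*)^{\mathrm T}(x^*-x)\le C\big(1+\|x-x^*\|_*^2\big).$$
By Gronwall's inequality the solution is bounded on bounded intervals, so $\tau=\infty$.

If $\tilde x$ is another solution, then (1) and the monotonicity of $\partial f$ and $\partial J$ give $\frac{\mathrm d}{\mathrm dt}\|x-\tilde x\|_*^2\le0$ for a.e. $t$. Therefore $\tilde x=x$. ∎

Define the continuous function
$$E(x)=f(x)-f^*+(K+1)J(x).$$
By (6),
$$E(x)\ge J(x)\ge0\qquad\text{for all } x\in S_1.\tag{8}$$
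Choose $T_1\ge0$ such that $p(t)\ge K+1$ for all $t\ge T_1$. For the gain of [1], one can take $T_1=\sqrt{K+1}-1$.

*Theorem 3.2:* Under Assumption 2.1, the solution of (4) from any $x_0\in S_1$ is bounded. Moreover, for every optimal solution $x^*$,
$$\frac12\frac{\mathrm d}{\mathrm dt}\|x(t)-x^*\|_*^2\le-E(x(t))\le0\qquad\text{for a.e. } t\ge T_1.\tag{9}$$

*Proof:* Take $y=x^*$ in (5), and use $p(t)\ge K+1$ and (8). This gives (9), which bounds $x(t)$ on $[T_1,\infty)$. On $[0,T_1]$ it is bounded by continuity. ∎

## IV. CONVERGENCE ANALYSIS

This section proves finite-time feasibility and convergence. The two proofs are independent of each other.

*Theorem 4.1:* Under Assumption 2.1, let $x(t)$ be the solution of (4) from any $x_0\in S_1$. Then there is $T_2\ge0$ such that $x(t)\in\Omega$ for all $t\ge T_2$.

*Proof:* By Theorem 3.2, there is $R>0$ with $\|x(t)-\hat x\|_*\le R$ for all $t$. The function $\rho(t)=\operatorname{dist}_*(x(t),\Omega)$ is locally absolutely continuous, and $\rho\le R$ because $\hat x\in\Omega$. Let $M$ be a Lipschitz constant of $f$, with respect to $\|\cdot\|_*$, on the ball $\{y\in S_1:\|y-\hat x\|_*\le2R\}$. Choose $T\ge0$ such that $p(t)\ge(M+1)R/\delta$ for all $t\ge T$. By (7),
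$$p(t)J(x(t))\ge(M+1)\rho(t)\qquad\text{for all } t\ge T.$$

Fix a time $t>T$ at which $x$ and $\rho$ are differentiable and (5) holds. Let $y$ be a point of the closed set $\Omega$ nearest to $x(t)$. Both $y$ and $x(t)$ lie in the ball above. The function $s\mapsto\|x(s)-y\|_*^2-\rho(s)^2$ is nonnegative and vanishes at $s=t$, so its derivative there is zero. Together with (5), this gives
$$\rho(t)\dot\rho(t)=\langle x(t)-y,\dot x(t)\rangle_*\le M\rho(t)-(M+1)\rho(t)=-\rho(t).$$
Thus $\dot\rho(t)\le-1$ if $\rho(t)>0$. If $\rho(t)=0$, then $t$ minimizes $\rho$ and $\dot\rho(t)=0$.

It follows that $\rho$ is nonincreasing on $[T,\infty)$ and decreases at least at unit rate while it is positive. Since $\rho(T)\le R$, it vanishes for all $t\ge T_2:=T+R$. ∎

The next statement contains the main theorem of [1].

*Theorem 4.2:* Under Assumption 2.1, the solution of (4) from any $x_0\in S_1$ converges to an optimal solution of problem (2).

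*Proof:* Integrating (9) shows that $\int_{T_1}^\infty E(x(t))\,\mathrm dt<\infty$. Hence $E(x(t_k))\to0$ along some sequence $t_k\to\infty$. Since the solution is bounded, we may assume that $x(t_k)\to\bar x\in S_1$.

By continuity $E(\bar x)=0$. By (8), $J(\bar x)=0$, and therefore $f(\bar x)=f^*$. So $\bar x$ is an optimal solution, and (9) applies with $x^*=\bar x$. The function $\|x(t)-\bar x\|_*$ is thus nonincreasing for $t\ge T_1$ and tends to zero along $t_k$. Consequently $x(t)\to\bar x$. ∎

*Remark 4.1:* The whole convergence argument consists of the subgradient inequality (5), the penalty bound (6), their consequence (9), and the two paragraphs above. Bound (6) replaces the multiplier analysis in [1] and the summability conditions in [6], [7]. The extra unit in the coefficient $K+1$ makes $E$ control the constraint violation as well. Thus the one limit $E(x(t_k))\to0$ yields both feasibility and optimality of $\bar x$, and no energy estimate is needed.

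## V. AN ANALYTICAL EXAMPLE

The following example can be solved in closed form. It shows why the estimates start only after an initial transient.

*Example 1:* Let $n=2$, $d=m=1$, $a_{12}=1$, $b=0$ and $p(t)=(t+1)^2$, and take
$$f^1(x_1)=-7x_1,\qquad f^2(x_2)=0,\qquad g_{11}(x_1)=|x_1+1|-1,\qquad g_{21}(x_2)=|x_2|-7.$$
The points of $S_1$ are $(u,-u)$, and the feasible ones have $-2\le u\le0$. The optimal solution is $x^*=(0,0)$. The Slater point $\hat x=(-1,1)$ gives $\delta=1$ and $K=7$.

For $-2<u<7$, algorithm (4) reads
$$\dot u\in7-(t+1)^2\,\partial\max\{0,u\}.$$
Its solution from $u(0)=0$ is
$$u(t)=\begin{cases}\tfrac13\,t(3-t)(t+6),&0\le t\le3,\\[2pt] 0,&t\ge3.\end{cases}$$
Indeed, on $(0,3)$ we have $0<u\le27/4$ and $\dot u=7-(t+1)^2$. For $t\ge3$, the subgradient $7/(t+1)^2\in[0,1]$ holds $u$ at zero.

The solution starts at the optimum, leaves $\Omega$, and returns for good at $t=3$. So the time $T_2$ in Theorem 4.1 need not be the first time at which the state is feasible. Also, the distance to $x^*$ increases exactly while $p(t)<K$, so in general it need not be nonincreasing before the gain reaches $K$.

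## VI. CONCLUSIONS

For convex problems with a Slater point and an optimal solution, on a connected undirected network, the algorithm of [1] has been analyzed from every initial point satisfying the resource equality. One subgradient inequality and one convex combination give boundedness, finite-time feasibility and convergence, and standard facts give existence and uniqueness. The proof also covers unbounded local constraint sets and every continuous nonnegative gain that tends to infinity.
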